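# Arbitrarily slow convergence of regularization and discretization for optimal control of ODEs with isotropic control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for bang-bang controls usually rest on a growth condition for the switching function. For linear-quadratic problems with analytic data and box constraints, this condition holds whenever the switching set is finite. We examine this implication for the problems of Schneider and Wachsmuth, in which the control lies in a Euclidean ball and its norm is penalized with a weight $\beta\ge0$. The implication holds if $\beta>0$, or if there is only one state or one control. For $\beta=0$ it fails in all other dimensions, and in general no rate of convergence survives. We give a system with six states, two controls and polynomial data such that, for any prescribed rate, a suitable linear terminal cost makes $L^2$-regularization and the Euler scheme violate this rate along a sequence. The optimal control is unique and Lipschitz continuous, and its switching function has exactly one zero. With 32 states and six controls all data can be taken constant, provided that the regularization parameter is at least proportional to the mesh size.

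**Mathematics Subject Classification.** 49K15, 49M25, 49N10, 49J30.

**Keywords and phrases.** Optimal control, group sparsity, ball constraints, flat switching function, lower error bounds.

## 1. Introduction

This paper concerns the convex problem

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\Big\{\tfrac12x^\top Wx+w^\top x+r^\top u+\tfrac\alpha2|u|^2+\beta|u|\Big\}\,dt\\
\text{such that}\quad&\dot x=A(t)x+B(t)u+b(t),\qquad x(0)=x_0,\\
\text{and}\quad&|u(t)|\le1\quad\text{for a.a. }t\in[0,T].
\end{aligned}\tag{P}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $\alpha,\beta\ge0$, and $|\cdot|$ is the Euclidean norm. Let $u^*$ solve (P) for $\alpha=0$, let $\sigma^*$ be its switching function, and let $u_h^\alpha$ solve the Euler discretization with mesh size $h$. Schneider and Wachsmuth [10] assume that

$$
\operatorname{meas}\big\{t:\ \big||\sigma^*(t)|-\beta\big|\le\varepsilon\big\}\le C\varepsilon^\kappa\qquad\text{for all }\varepsilon\ge0. \tag{1.1}
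$$

For $\kappa\in(0,1]$ and $\beta>0$ they obtain $\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^\kappa$. For $\beta=0$, see Remark 3.2.

Can one keep some rate if (1.1) is replaced by finiteness of the *switching set* $\{t:|\sigma^*(t)|=\beta\}$? For merely smooth data one cannot, since a flat switching function can be prescribed through $r$. For analytic data and box constraints one can: the control is piecewise constant, so the switching function is piecewise analytic and has zeros of finite order. On a ball, however, the direction $-\sigma^*/|\sigma^*|$ feeds back into the state equation. We show that this feedback can generate arbitrarily flat zeros from polynomial, and even constant, data.

For polyhedral control sets, stability and discretization under finite-order conditions on the switching function are treated in [2, 4, 6, 9, 11]. At a strict bang-bang minimizer, the objective always grows with *some* modulus [5, Prop. 2.12]. Extremals with controls in a ball are known to have jumps and non-Lipschitz flows [1], see also [8], and to form logarithmic spirals [12]. We are not aware of an earlier convex linear-quadratic example with analytic data whose switching function has an isolated zero of infinite order. Our use of two incommensurable oscillations adapts an idea of Basu, Bose and Vijayaraghavan [3]. They used $1/(2-\cos s-\cos as)$ to show that solutions of algebraic differential equations obey no universal growth bound.

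We prove the following results.

- For analytic data and a finite switching set, (1.1) and an algebraic rate hold if $\beta>0$, $m=1$, $n=1$ or $W=0$ (Theorem 3.1).
- For $\beta=0$ and any $n,m\ge2$, there are problems with constant matrices and polynomial inhomogeneities for which $\sigma^*$ has one zero and the error lies between two negative powers of $|\log(\alpha+h)|$ (Theorem 5.1).
- For $\beta=0$, $n=6$ and $m=2$, there is one set of polynomial data for which, by varying only $q$, the convergence becomes arbitrarily slow along a sequence of meshes, for every $\alpha\in[0,1]$. Again $\sigma^*$ has one zero. With $n=32$ and $m=6$ the data can be constant if $\alpha\gtrsim h$, which includes the coupling $\alpha=Ch$ of [10] (Theorem 6.3).

Section 2 fixes the setting and Section 3 contains the positive result. Section 4 constructs optimal controls with flat switching functions and provides a lower error bound. These tools are applied in Sections 5 and 6.

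## 2. Notation and standing assumptions

### 2.1. Notation

We write $\|\cdot\|_p$ for the $L^p$-norm on $[0,T]$. The letters $c,C$ denote positive generic constants, and $a\lesssim a'$ means $a\le Ca'$. Let $J(u)$ be the reduced objective without the terms containing $\alpha$ and $\beta$.

For $h=T/N$ and $t_j=jh$, the discrete problem uses piecewise constant controls, the explicit Euler scheme and the left rectangle rule, as in [10, Sect. 5]. We denote the discrete counterpart of $J$ by $J_h$, cellwise averaging by $\Pi$, and an *arbitrary* discrete solution by $u_h^\alpha$. The value $h=0$ refers to (P) itself, with $J_0=J$ and $\Pi=\mathrm{id}$.

### 2.2. Standing assumptions

The functions $A,B,b,W,w,r$ are real analytic near $[0,T]$. The matrices $Q$ and $W(t)$ are symmetric and positive semidefinite, and $\alpha\in[0,1]$.

The switching function is $\sigma^*=\nabla J(u^*)=B^\top\lambda^*+r$, where

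$$
-\dot\lambda^*=A^\top\lambda^*+Wx^*+w,\qquad\lambda^*(T)=Qx^*(T)+q .
$$

By [10, Lem. 3.7], $u^*=-\sigma^*/|\sigma^*|$ where $|\sigma^*|>\beta$, and $u^*=0$ where $|\sigma^*|<\beta$. Conversely, suppose that $\beta=0$ and that a control $u^*$ and its own switching function satisfy $\sigma^*\neq0$ and $u^*=-\sigma^*/|\sigma^*|$ a.e. Convexity then gives

$$
J(u)-J(u^*)\ge\int_0^T\sigma^{*\top}(u-u^*)\,dt\ge\frac12\int_0^T|\sigma^*|\,|u-u^*|^2\,dt \tag{2.1}
$$

for all admissible $u$. Thus $u^*$ is the unique solution for $\alpha=0$.

First-order convergence of the Euler scheme for the state and adjoint equations yields

$$
|J_h(u)-J(u)|\lesssim h,\qquad\|\nabla J_h(u)-\sigma^*\|_\infty\lesssim h+\|u-u^*\|_1 \tag{2.2}
$$

for piecewise constant $u$ in a bounded subset of $L^\infty$. We also have $J(\Pi u^*)=J(u^*)+O(h)$ and $\|\Pi u^*\|_1\le\|u^*\|_1$. Comparing $u_h^\alpha$ with $\Pi u^*$, we find

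$$
J(u_h^\alpha)+\beta\|u_h^\alpha\|_1-J(u^*)-\beta\|u^*\|_1\lesssim\alpha+h. \tag{2.3}
$$

In the situation of (2.1), it follows that $u_h^\alpha\to u^*$ in $L^1$ as $\alpha+h\to0$.

## 3. Cases with an algebraic rate

**Theorem 3.1.** *Suppose that the switching set is finite and that $\beta>0$, $m=1$, $n=1$ or $W=0$. Then (1.1) holds for some $\kappa\in(0,1]$, and $\|u_h^\alpha-u^*\|_1\lesssim(\alpha+h)^{\kappa'}$ for some $\kappa'>0$.*

*Proof.* For (1.1), it suffices to show that $|\sigma^*|^2-\beta^2$ vanishes to finite order on each side of a switching point $t_0$. We fix one side.

If $\beta>0$, then on this side either $u^*=0$ or $u^*=-\sigma^*/|\sigma^*|$. Since $\sigma^*(t_0)\ne0$, the pair $(x^*,\lambda^*)$ solves an ODE that is analytic near $(t_0,x^*(t_0),\lambda^*(t_0))$. Hence $|\sigma^*|^2-\beta^2$ extends analytically across $t_0$. It is not identically zero, so its order is finite. An analytic extension also exists if $W=0$, since $\lambda^*$ is then analytic, and if $m=1$, since $u^*$ is then constant on this side.

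Finally, let $n=1$ and $\beta=0$. If $B\equiv0$, then $\sigma^*=r$ is analytic. If $B^\top\wedge r\not\equiv0$, we use $|B|\,|\sigma^*|\ge|B^\top\wedge r|$. Otherwise, write $B^\top=(t-t_0)^j\tilde B$ with $\tilde B(t_0)\ne0$. Then $u^*=\pm\tilde B/|\tilde B|$ with a fixed sign, and $\sigma^*$ again extends analytically.

Under (1.1), the left-hand side of (2.3) is at least $c\|u_h^\alpha-u^*\|_2^{2+2/\kappa}$ by [10, Thm. 4.4], whose proof covers all $\beta\ge0$. This gives the rate. □

**Remark 3.2.** The value $\kappa'=\kappa$ in [10, Thm. 5.1] is derived by dividing by $\beta$, and it can fail for $\beta=0$. Take $n=T=1$, $m=2$, $\dot x=u_2$, $x(0)=0$ and

$$
J(u)=\int_0^1\{tu_1+(1-t)u_2-x\}\,dt .
$$

Then $\sigma^*=(t,0)$, so $\kappa=1$. However, $J_h(u)=h\sum_j(t_ju_{1,j}+hu_{2,j})$ is minimized by $-(j,1)/\sqrt{j^2+1}$. Hence $\|u_h^0-u^*\|_1\ge h\log(1/h)$.

## 4. Problems with flat switching functions

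From now on, $\beta=0$ and $T\le1$. We split the control as $u=(z,\theta)\in\mathbb R^{m-1}\times\mathbb R$ and the state as $x=(\xi,v)\in\mathbb R^{m-1}\times\mathbb R^d$, where $v=(v_0,\dots,v_{d-1})$. Put $Sv=(v_1,\dots,v_{d-1},0)$ and $g=(0,\dots,0,1)$. Given a polynomial matrix $M(t)$ and a polynomial vector $f(t)$, consider

$$
\begin{gathered}
\dot\xi=Mv-z,\qquad\dot v=Sv+g\theta+f,\qquad\xi(0)=0,\qquad v(0)=(1,0,\dots,0),\\
J(u)=q^\top x(T)+\frac12\int_0^T|\xi|^2dt+\iota\Big[\int_0^T(2tv_0+t^2\dot v_0)\,dt-T^2v_0(T)\Big].
\end{gathered}\tag{4.1}
$$

Here $\iota\in\{0,1\}$, and $\dot v_0$ abbreviates the corresponding right-hand side. Up to an additive constant and a fixed shift of $q$, this is an instance of (P) with $Q=0$. The bracket vanishes on every trajectory, so it affects only $J_h$ with $h>0$.

### 4.1. Construction of optimal controls

We start from trajectories with $\xi\equiv0$ whose control lies on the unit sphere.

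**Definition 4.1.** Let $\hat v\in C([0,T])\cap C^1((0,T])$ satisfy $|\hat v|\le2$, $\hat v(0)=(1,0,\dots,0)$, and $|M\hat v|<1$ on $(0,T]$. Set

$$
\hat z=M\hat v,\qquad\hat\theta=\sqrt{1-|\hat z|^2},\qquad\hat u=(\hat z,\hat\theta),\qquad\gamma=\hat z^\top Mg .
$$

We call $\hat v$ a *$\delta$-arc* if $\hat\theta(0)=0$ and, on $(0,T]$,

$$
\dot{\hat v}=S\hat v+g\hat\theta+f,\qquad\gamma>0,\qquad\hat\theta\le\delta\gamma^2,\qquad|\dot{\hat\theta}|\le\delta\gamma. \tag{4.2}
$$

The next lemma places an optimal control next to every such arc. It needs no quantitative lower bound for $\hat\theta$.

**Lemma 4.2.** *There is $\delta=\delta(M,f)>0$ with the following property. For every $\delta$-arc there are $q$ and $E_T\in(0,1)$ such that (4.1) has a unique optimal control $u^*=(z^*,\theta^*)$. This control is Lipschitz continuous and satisfies $|u^*|=1$. With*

$$
\mu=\gamma/\hat\theta,\qquad E(t)=E_T\exp\Big(-\int_t^T\mu\Big),
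$$

*we have*

$$
|u^*-\hat u|\le\tfrac12\hat\theta^2,\qquad E^2\le|\sigma^*|\le E^{1/2}\le\hat\theta\qquad\text{on }(0,T]. \tag{4.3}
$$

*In particular, $\sigma^*$ vanishes exactly at $t=0$.*

*Proof.* Constants in this proof depend only on $M$ and $f$. We choose $\delta\le10^{-4}$ small in terms of these constants, and then $E_T$ small in terms of the arc.

By (4.2), we have $\gamma^{-1}\le\delta\mu$, $\mu\le C\hat\theta^{-1}$ and $|\dot\mu|\le C\hat\theta^{-2}$. Integrating $\frac d{dt}\log\hat\theta\le\delta\mu$ gives $\hat\theta\ge\hat\theta(T)E^\delta$. Thus $E(t)\to0$ as $t\to0$, and each constant $C$ occurring below satisfies

$$
C\hat\theta^{-10}\le E^{-0.01}\quad\text{on }(0,T], \tag{4.4}
$$

provided that $E_T$ is small.

Let $\Phi(z)=z/\sqrt{1-|z|^2}$. We write $p=\dot\xi$ and seek the adjoint state in the form $(y_{d-1}\Phi(z),-y)$. This leads to the system

$$
\dot v=Sv+g\theta+f,\qquad\text{where }z=Mv-p,\quad\theta=\sqrt{1-|z|^2}, \tag{4.5a}
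$$
$$
\dot y=-S^\top y+y_{d-1}M^\top\Phi(z), \tag{4.5b}
$$
$$
p=-\frac{d^2}{dt^2}\big(y_{d-1}\Phi(z)\big). \tag{4.5c}
$$

We first solve it on $[\tau,T]$, with $0<\tau\le T/2$, by a fixed point argument in

$$
\mathcal K=\big\{p\in C^1([\tau,T];\mathbb R^{m-1}):\ p(\tau)=0,\ |p|\le E^{0.3},\ |\dot p|\le E^{0.3}\big\}.
$$

*Step 1: the state.* Given $p\in\mathcal K$, solve (4.5a) with $v(\tau)=\hat v(\tau)$. Put

$$
\Delta=v-\hat v,\qquad Z=\tfrac12(|z|^2-|\hat z|^2)=\tfrac12(\hat\theta^2-\theta^2),\qquad V=|(\Delta_0,\dots,\Delta_{d-2})|+|Z|.
$$

As long as $|\Delta|\le E^{1/4}$, estimate (4.4) gives $|z|<1$ and

$$
|(z,\theta)-\hat u|\le E^{0.2}. \tag{4.6}
$$

In particular, $\theta/\hat\theta$ and $z^\top Mg/\gamma$ differ from $1$ by at most $10^{-3}$. In the identity $Z=\frac12(z+\hat z)^\top(M\Delta-p)$, the coefficient of $\Delta_{d-1}$ is at least $\gamma/2$. Hence $|\Delta|\le C\gamma^{-1}(V+E^{0.3})$. Moreover, $|\dot z|\le C$ and

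$$
\dot Z=(z-\hat z)^\top\dot z+\hat z^\top(\dot z-\dot{\hat z})=\gamma(\theta-\hat\theta)+O(|\Delta|+E^{0.3}). \tag{4.7}
$$

The term $\gamma(\theta-\hat\theta)$ has the sign of $-Z$, and $\dot\Delta_i=\Delta_{i+1}$ for $i\le d-2$. Therefore

$$
\dot V\le C\delta\mu\,(V+E^{0.3})\quad\text{a.e.},\qquad V(\tau)=0 .
$$

For $2C\delta\le0.3$, comparison yields $V\le E^{0.3}$ and thus $|\Delta|\le E^{0.29}$. So the solution exists on $[\tau,T]$, and the above estimates hold there.

*Step 2: the adjoint state.* Put $a=M^\top z$. Solve the linear equation (4.5b), taking for $y(\tau)$ a positive multiple of $a(\tau)$. Decompose $y=\chi a+\nu$ with scalar $\chi$ and $\nu_{d-1}=0$. Then

$$
\big(\dot\chi-\chi a_{d-1}/\theta\big)a+\dot\nu=-S^\top y-\chi\dot a .
$$

Reading off the last component first, we obtain

$$
|\dot\chi-\chi a_{d-1}/\theta|+|\dot\nu|\le C\gamma^{-1}(|\chi|+|\nu|)\le10^{-3}\mu\,(|\chi|+|\nu|).
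$$

Thus the cone $|\nu|\le\chi$ is forward invariant, and $0.99\mu\le\dot\chi/\chi\le1.01\mu$. We fix the multiple by requiring $\chi(T)=E_T$. Then $E^{1.01}\le\chi\le E^{0.99}$ and $|y|\le C\chi$.

Both $v$ and $y$ are of class $C^2$. Equation (4.5c) reads $K\ddot p=p+R$, where $K=y_{d-1}\Phi'(z)$ and

$$
R=\ddot y_{d-1}\Phi(z)+2\dot y_{d-1}\Phi'(z)\dot z+y_{d-1}\Phi''(z)[\dot z,\dot z]+K\tfrac{d^2}{dt^2}(Mv).
$$

The matrix $\Phi'(z)$ is symmetric with spectrum in $[\theta^{-1},\theta^{-3}]$. Further,

$$
|\Phi''|\le C\theta^{-5},\qquad|\ddot v|\le C\theta^{-1},\qquad|\dot y|\le C\theta^{-1}|y|,\qquad|\ddot y|\le C\theta^{-3}|y| .
$$

By (4.4), it follows that

$$
E^{1.02}I\preceq K\preceq E^{0.98}I,\qquad|R|\le E^{0.98}. \tag{4.8}
$$

*Step 3: the fixed point.* Since $K$ is positive definite, the problem

$$
K\ddot{\tilde p}=\tilde p+R,\qquad\tilde p(\tau)=\tilde p(T)=0,
$$

has a unique solution. At a positive maximum of $|\tilde p|-E^{0.9}$, (4.8) would give

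$$
\frac{d^2}{dt^2}|\tilde p|\ge\frac{\tilde p^\top K^{-1}(\tilde p+R)}{|\tilde p|}\ge E^{-0.08}-E^{-0.04}>1>(0.81\mu^2+0.9\dot\mu)E^{0.9}=\frac{d^2}{dt^2}E^{0.9},
$$

which is impossible. Hence $|\tilde p|\le E^{0.9}$, and consequently $|\ddot{\tilde p}|\le2E^{-0.12}$.

Every $t\in[\tau,T]$ is an endpoint of a subinterval of length $E(t)^{1/2}$. On this subinterval $E$ is comparable to $E(t)$, because $|\frac d{dt}E^{1/2}|\le\frac12$. Taylor's formula yields

$$
|\dot{\tilde p}|\le C(E^{0.9-0.5}+E^{0.5-0.12})\le E^{0.3}.
$$

Thus $p\mapsto\tilde p$ maps the closed convex set $\mathcal K$ into itself. The map is continuous in $C^1$ and its range is bounded in $C^2$. Schauder's theorem provides a solution of (4.5) on $[\tau,T]$.

*Step 4: the limit $\tau\to0$.* The tuple $(v,y,p,\dot p)$ solves a first-order ODE that is smooth where $\theta>0$ and $y_{d-1}>0$. On compact subintervals of $(0,T]$, our bounds confine it to a compact part of this region, uniformly in $\tau$. The Arzelà–Ascoli theorem gives a solution on $(0,T]$ with the same bounds.

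Set $u^*=(z,\theta)$, $\lambda^*=(y_{d-1}\Phi(z),-y)$, $\xi=-\frac d{dt}(y_{d-1}\Phi(z))$ and $q=\lambda^*(T)$. As $t\to0$, we have $\xi\to0$, $\lambda^*\to0$ and $v\to\hat v(0)$. By (4.5), these functions solve the state and adjoint equations of (4.1) for $\iota=0$. The switching function does not depend on $\iota$ and equals

$$
\sigma^*=(-y_{d-1}\Phi(z),-y_{d-1})=-(y_{d-1}/\theta)\,u^* .
$$

Optimality and uniqueness follow from (2.1). The bounds (4.3) follow from (4.4), (4.6) and Step 2. Finally, $\dot z$ is bounded, and so is $\dot\theta=(\hat\theta\dot{\hat\theta}-\dot Z)/\theta$ by (4.6) and (4.7). □

### 4.2. A lower bound for the error

For a scalar function $\zeta$ with compact support in $(0,T)$, define

$$
u_\zeta=\big(M(\zeta,\dot\zeta,\dots,\zeta^{(d-1)})^\top,\ \zeta^{(d)}\big).
$$

Adding $u_\zeta$ to a control changes neither $\xi$ nor $x(T)$, so it does not change $J$.

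**Lemma 4.3.** *Let $u^*$ be as in Lemma 4.2, let $c_0>0$ and let $\varepsilon\in(0,1]$. Let $\zeta\in C^{d+1}(\mathbb R)$ be nonpositive and supported in $[\tau,\tau']\subset(0,T)$, with $|\zeta^{(i)}|\le1$ for $0\le i\le d+1$. Suppose that*

$$
|u^*+u_\zeta|^2\le1+c_0\zeta+\varepsilon\ \text{ on }[0,T],\qquad|\sigma^*|\le\varepsilon\ \text{ on }[0,\tau']. \tag{4.9}
$$

*Then, for $0\le h\le\tau/d$,*

$$
(\alpha+\iota h)\|\zeta\|_1\lesssim(\alpha+h)\|u_h^\alpha-u^*\|_1+h^2+\varepsilon, \tag{4.10}
$$

*with a constant independent of $\zeta,\tau,\tau',\varepsilon,\alpha$ and $h$.*

*Proof.* Define the piecewise constant control $u_{\zeta,h}$ by evaluating the formula for $u_\zeta$ at $t_j$, with forward difference quotients in place of derivatives. For $h=0$, let $u_{\zeta,0}=u_\zeta$.

Adding $u_{\zeta,h}$ to a discrete control adds the $i$-th difference quotient of $\zeta$ to the discrete state $v_i$. It leaves $\xi$ and the terminal state unchanged. Summation by parts in the bracket of (4.1) gives

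$$
J_h(u+u_{\zeta,h})-J_h(u)=\iota\sum_j\big(2ht_j+t_{j-1}^2-t_j^2\big)\zeta(t_j)=-\iota h\|\zeta\|_1+O(h^2). \tag{4.11}
$$

For $h=0$ the left-hand side is zero.

By (4.9), the control $\bar u=\Pi(u^*+u_\zeta)/(1+\varepsilon)$ is admissible, and $\|\bar u\|_2^2\le T-c_0\|\zeta\|_1+\varepsilon$. Put

$$
\tilde u=\bar u-u_{\zeta,h}=\Pi u^*+(\Pi u_\zeta-u_{\zeta,h})+O(\varepsilon).
$$

The middle term is $O(h)$ and is supported in $[0,\tau'+h]$, where $|\sigma^*|\le\varepsilon+Ch$. Since $u^*$ and $\sigma^*$ are Lipschitz continuous,

$$
\int_0^T\sigma^{*\top}(\Pi u^*-u^*)\,dt=\int_0^T(\sigma^*-\Pi\sigma^*)^\top(\Pi u^*-u^*)\,dt=O(h^2).
$$

Hence $\|\tilde u-u^*\|_\infty\lesssim h+\varepsilon$ and $\int_0^T\sigma^{*\top}(\tilde u-u^*)\,dt\lesssim h^2+\varepsilon$.

Abbreviate $\rho=\|u_h^\alpha-u^*\|_1\le2$. Convexity, (2.2) and $\int_0^T\sigma^{*\top}(u^*-u_h^\alpha)\,dt\le0$ imply

$$
J_h(\tilde u)-J_h(u_h^\alpha)\le\int_0^T\nabla J_h(\tilde u)^\top(\tilde u-u_h^\alpha)\,dt\lesssim h\rho+h^2+\varepsilon .
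$$

Since $|u^*|=1$, we have $\|u_h^\alpha\|_2^2\ge T-2\rho$. Optimality of $u_h^\alpha$ and (4.11) now give

$$
\frac\alpha2\big(c_0\|\zeta\|_1-\varepsilon-2\rho\big)\le J_h(\bar u)-J_h(u_h^\alpha)\le-\iota h\|\zeta\|_1+C(h\rho+h^2+\varepsilon).
$$

This proves (4.10). □

## 5. Logarithmic convergence with two states

The simplest instance of (4.1) is the fully actuated double integrator

$$
\dot\xi=v-z,\qquad\dot v=\theta-t^k,\qquad z^2+\theta^2\le1. \tag{5.1}
$$

It shows that the conditions on $\beta$, $n$ and $m$ in Theorem 3.1 are sharp.

**Theorem 5.1.** *Let $\beta=0$ and let $n,m,k\ge2$ be integers. There is an instance of (P) with constant $A,B,W$ and polynomial $b,w,r$ whose optimal control is unique and Lipschitz continuous, and for which*

$$
\exp(-Ct^{1-k})\le|\sigma^*(t)|\le\exp(-ct^{1-k})\qquad\text{on }(0,T]. \tag{5.2}
$$

*For all sufficiently small $\alpha+h>0$, it satisfies*

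$$
|\log(\alpha+h)|^{-6/(k-1)}\lesssim\|u_h^\alpha-u^*\|_1\lesssim|\log(\alpha+h)|^{-1/(k-1)}.
$$

*Proof.* Consider (5.1) with $\iota=1$. Here $d=1$ and $\hat v=\gamma=(1-\hat\theta^2)^{1/2}$, so the differential equation in (4.2) becomes

$$
\dot{\hat\theta}=\gamma\,(t^k/\hat\theta-1).
$$

For small $T$, the region $|t^k/\hat\theta-1|\le\delta$ is forward invariant. Indeed, its boundary curves have slope $O(t)$, while the field has slope $\delta\gamma$ on the lower curve and $-\delta\gamma$ on the upper one. Starting at $\hat\theta(\tau)=\tau^k$ and letting $\tau\to0$ along a subsequence, we obtain a $\delta$-arc for small $T$. Since $\mu$ is comparable to $t^{-k}$, Lemma 4.2 gives (5.2).

By (2.1), (2.3) and (5.2), for $0<\ell<T$,

$$
\|u_h^\alpha-u^*\|_1\le2\ell+C\sqrt{\alpha+h}\,\exp(C\ell^{1-k}).
$$

Taking for $\ell$ a large multiple of $|\log(\alpha+h)|^{-1/(k-1)}$ proves the upper bound.

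For the lower bound, let $\chi(s)=\exp\big(-1/((s-1)(2-s))\big)$ on $(1,2)$, extended by zero. Then $|\chi'|\le\chi\log^2\chi$. Take $\zeta(t)=-c_1\ell^2\chi(t/\ell)$, so that $u_\zeta=(\zeta,\dot\zeta)$. For a small fixed $c_1$, the derivative bounds of Lemma 4.3 hold and $|u_\zeta|^2\le|\zeta|/2$. For small $\ell$, we have $z^*\ge3/4$ on the support of $\zeta$, and

$$
2\theta^*|\dot\zeta|\le C\ell^{k-1}|\zeta|\log^2\chi .
$$

The right-hand side is at most $|\zeta|/2$, unless $\chi\le\exp(-2c_2\ell^{(1-k)/2})$ for a fixed $c_2>0$. In that case it is at most $\chi^{1/2}$. Together with (5.2), this proves (4.9) with $c_0=1/2$ and $\varepsilon=\exp(-c_2\ell^{(1-k)/2})$. Choose $\ell$ such that $\varepsilon=(\alpha+h)^2$. Since $\|\zeta\|_1=c\ell^3$, the lower bound follows from (4.10).

For larger $n$ and $m$, append constant states and controls that enter neither the dynamics nor $J$. The proof of the upper bound is unchanged. The first two components of any $u_h^\alpha$ solve the original problem, so the lower bound persists. □

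## 6. Arbitrarily slow convergence

We now construct arcs on which $\hat\theta$ comes extremely close to zero at a sequence of times. By (4.3), the switching function is then extremely small on the whole interval preceding each of these times.

### 6.1. Problem data

Let $d=5$ and $P(X)=\big((X-14)^2+1\big)\big((X-14)^2+2\big)$. Define numbers $l_i$ and a vector $l(t)$ by

$$
L=\frac1{P(0)}P\Big(t\frac d{dt}\Big)=\sum_{i=0}^4l_it^i\frac{d^i}{dt^i},\qquad l(t)=(l_0,l_1t,\dots,l_4t^4)^\top .
$$

Note that $l_0=1$ and $l_4>0$. We use two choices for $M$, a polynomial curve $\tilde v$ and a scalar polynomial $\omega$.

- **(I)** $m=2$, $M=l^\top$, $\tilde v=(1,0,0,0,0)$ and $\omega=1$.
- **(II)** $m=6$, $M=I$ and $\tilde v=\omega l$, where $\omega$ is the Taylor polynomial of order 18 at $0$ of the even function $1/|l(t)|$.

In both cases,

$$
\omega(0)=1,\qquad|M\tilde v|^2=1+O(t^{20}),\qquad M^\top M\tilde v=\omega l. \tag{6.1}
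$$

We set $f=\dot{\tilde v}-S\tilde v-(2t^9-t^{11})g$ and take $\delta$ from Lemma 4.2. With $s=-\log t$ and $\eta\in\mathbb R^4$, let

$$
\Psi(t,\eta)=2-t^2+\eta_1\cos s+\eta_2\sin s+\eta_3\cos(\sqrt2s)+\eta_4\sin(\sqrt2s).
$$

### 6.2. Oscillating arcs

**Lemma 6.1.** *There are $T_0\in(0,1]$ and a continuous function $G(t,\eta^0)$, defined for $0<t\le T_0$ and $|\eta^0|=\sqrt2$, such that*

$$
G(t,\eta^0)=\Psi(t,\eta^0)+O(t^4) \tag{6.2}
$$

*and the following holds. If $T\le T_0$ and $G(\cdot,\eta^0)>0$ on $(0,T]$, then there is a $\delta$-arc on $[0,T]$ with*

$$
\hat\theta\le2t^9G,\qquad|\dot{\hat\theta}|\le Ct^8,\qquad M^\top\hat z=\omega l+O(t^{10}). \tag{6.3}
$$

*The constants do not depend on $\eta^0$ or $T$.*

*Proof. Step 1: coordinates.* The kernel of $L$ is spanned by the real and imaginary parts of $t^{14+\mathrm i}$ and $t^{14+\mathrm i\sqrt2}$. It therefore has a basis $\zeta_1,\dots,\zeta_4$ whose fifth derivatives are $t^9$ times $\cos s$, $\sin s$, $\cos(\sqrt2s)$ and $\sin(\sqrt2s)$. Let $Y=(\zeta_j^{(i)})\in\mathbb R^{5\times4}$, with $0\le i\le4$, and put $\bar v(t,\eta)=\tilde v+Y\eta$. Then

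$$
\partial_t\bar v=S\bar v+t^9\Psi g+f,\qquad l^\top Y=0 .
$$

We work in the region $|\eta|\le2$, $|X|\le36$, for small $t>0$. The symbol $\mathcal O(t^j)$ denotes a smooth function of $(t,\eta,X)$ that is $O(t^j)$ and remains so under repeated application of $t\partial_t$, $\partial_\eta$ and $\partial_X$. From (6.1) and $Y=\mathcal O(t^{10})$ we get

$$
\bar Z:=1-|M\bar v|^2=\mathcal O(t^{20}),\qquad\bar\gamma:=(M\bar v)^\top Mg=\omega l_4t^4+\mathcal O(t^{10}).
$$

Introduce $(\eta,X)$ as coordinates for $v$ by

$$
v=\bar v+\Lambda g,\qquad\Lambda=\frac{\bar Z-t^{18}X}{\bar\gamma+\gamma},\qquad\gamma=\big(\bar\gamma^2+|Mg|^2(\bar Z-t^{18}X)\big)^{1/2}.
$$

Then $\Lambda=\mathcal O(t^{14})$, $\gamma=(Mv)^\top Mg=\omega l_4t^4+\mathcal O(t^{10})$, and

$$
t^{18}X=\bar Z-2\bar\gamma\Lambda-|Mg|^2\Lambda^2=1-|Mv|^2. \tag{6.4}
$$

Let $\operatorname{sq}X=\operatorname{sign}(X)\sqrt{|X|}$. The equation $\dot v=Sv+t^9(\operatorname{sq}X)g+f$ is equivalent to

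$$
Y\dot\eta+\dot\Lambda g=\Lambda Sg+t^9(\operatorname{sq}X-\Psi)g .
$$

The first four rows of $Y$ form the product of $\operatorname{diag}(t^{14},\dots,t^{11})$, a constant invertible matrix and a block rotation. These rows give $\dot\eta=\mathcal O(t^{-11})\Lambda$. The last row then gives $\dot\Lambda=t^9(\operatorname{sq}X-\Psi)+\mathcal O(t^{13})$. Differentiating (6.4), we find $t^{18}\dot X=-2\gamma\dot\Lambda+\mathcal O(t^{17})$. The equation for $v$ is thus equivalent to

$$
\dot\eta=\mathcal O(t^3),\qquad\dot X=\Gamma\,(\tilde\Psi-\operatorname{sq}X), \tag{6.5}
$$

where $\Gamma=2\gamma t^{-9}=2\omega l_4t^{-5}+\mathcal O(t)$ and $\tilde\Psi=\Psi+\mathcal O(t^4)$.

*Step 2: existence and continuity.* For small $T_0$ we have $|\tilde\Psi|\le5$. Solutions with $(\eta,X)(\tau)=(\eta^0,0)$ therefore stay in our region up to $T_0$. Letting $\tau\to0$ along a subsequence, we obtain a solution on $(0,T_0]$ with $\eta=\eta^0+O(t^4)$.

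We shall use the following comparison principle.

(∗) *If $D$ is bounded and locally Lipschitz on $(0,t_1]$, and $\dot D\le-ct^{-5}D$ a.e. on $\{D>0\}$, then $D\le0$.*

Indeed, a positive value would force $D$ to be unbounded as $t\to0$.

The difference quotients of $\operatorname{sq}$ on $[-36,36]$ are at least $1/12$. For small $T_0$, the difference $(\Delta\eta,\Delta X)$ of two solutions therefore satisfies

$$
\tfrac d{dt}|\Delta\eta|\le Ct^3(|\Delta\eta|+|\Delta X|),\qquad\tfrac d{dt}|\Delta X|\le t^{-5}(C|\Delta\eta|-c|\Delta X|).
$$

Applying (∗) to $|\Delta X|-(C/c)\sup|\Delta\eta|$ gives $\sup|\Delta X|\lesssim\sup|\Delta\eta|$. The first inequality then yields $\sup|\Delta\eta|\le2|\Delta\eta^0|$ for small $T_0$. So the solution is unique and depends continuously on $\eta^0$. The function $G=\tilde\Psi(t,\eta(t),X(t))$ satisfies (6.2), and $|\dot G|\le C/t$ by (6.5).

*Step 3: positivity.* Suppose that $G>0$ on $(0,T]$. Fix $t_1\le T$, and put $\varepsilon=C_1t_1^4$ and $X_\pm=(1\pm\varepsilon)^2G^2$. We choose $C_1$ large, and then $T_0$ so small that $\varepsilon\le1/2$. On $(0,t_1]$ this gives

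$$
|\dot X_\pm|\le CG/t\le\varepsilon\Gamma G .
$$

Hence both $D=X-X_+$ and $D=X_--X$ satisfy $\dot D\le-\Gamma D/12$ where they are positive. By (∗), $X_-\le X\le X_+$ on $(0,t_1]$. As $t_1$ was arbitrary, $X>0$ and $\sqrt X=G\,(1+O(t^4))$.

Take $\hat v=v$. By (6.4) and (6.5),

$$
\hat\theta=t^9\sqrt X,\qquad\dot{\hat\theta}=9t^8\sqrt X+\gamma\,(G/\sqrt X-1)=O(t^8).
$$

Together with $v=\tilde v+O(t^{10})$, this proves (6.3). Since $\gamma$ is comparable to $t^4$, all conditions of Definition 4.1 hold for small $T_0$. □

### 6.3. Choice of the phases

For $\phi\in\mathbb R$ and $|\psi|<1$, choose $\eta^0$ such that

$$
\Psi(t,\eta^0)=2-\cos(s-\psi)-\cos\big(\sqrt2(s-\psi)+2\pi\phi\big)-e^{-2s}.
$$

Then $|\eta^0|=\sqrt2$. For large $j$, let $G_j(\phi,\psi)$ be the minimum of $G$ over the window $|s-2\pi j|\le\pi$. Each $G_j$ is continuous.

**Lemma 6.2.** *There is $j_0$ with $T:=e^{-(2j_0-1)\pi}\le T_0$ such that the following holds. For every positive sequence $(\varepsilon_j)$, there is $(\phi,\psi)$ with $G_j>0$ for all $j\ge j_0$ and $G_j<\varepsilon_j$ for infinitely many $j$.*

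*Proof.* Let $\Delta_j(\phi)=\operatorname{dist}(j\sqrt2+\phi,\mathbb Z)$. In window $j$, write $s=2\pi j+\psi+\tau$, so that $|\tau|\le\pi+1$. By (6.2),

$$
G=\big[2-\cos\tau-\cos(\sqrt2\tau\pm2\pi\Delta_j)\big]-e^{-4\pi j-2\psi-2\tau}+O(e^{-8\pi j}).
$$

The bracket is comparable to $\tau^2+\Delta_j^2$. We can therefore fix $j_0$ such that, for $j\ge j_0$ and all $|\psi|<1$,

$$
\Delta_j(\phi)\ge e^{-2j}/30\quad\Longrightarrow\quad G_j(\phi,\psi)>0. \tag{6.6}
$$

If instead $\varrho=e^{2\pi j}\Delta_j$ stays bounded, the minimum is attained at some $\tau=O(e^{-2\pi j})$. Minimizing the quadratic part of the bracket gives

$$
e^{4\pi j}G_j=\tfrac{2\pi^2}3\varrho^2-e^{-2\psi}+o(1)\qquad(j\to\infty), \tag{6.7}
$$

uniformly for bounded $\varrho$ and $|\psi|<1$.

Call $(\phi,\psi)$ *good* if $G_j>0$ for all $j\ge j_0$ and $\Delta_j(\phi)\ge e^{-j}$ for all large $j$. Since $|2j^2-i^2|\ge1$ for integers $i$ and $j\neq0$,

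$$
\operatorname{dist}(j\sqrt2,\mathbb Z)\ge1/(4|j|). \tag{6.8}
$$

Hence $(0,0)$ is good.

*Claim.* For arbitrarily large $k$, a given neighborhood $U$ of a good point $(\phi,\psi)$ contains a good point with $G_k<\varepsilon_k$.

Choose $j_1\ge j_0$ with $\Delta_j(\phi)\ge e^{-j}$ for $j\ge j_1$. Shrink $U$ to a closed rectangle centered at $(\phi,\psi)$ on which $G_j>0$ for $j_0\le j<j_1$. Let $[\psi_-,\psi_+]$ be its $\psi$-range, and choose $0<\varrho_-<\varrho_+$ with

$$
e^{-2\psi_+}<\tfrac{2\pi^2}3\varrho_-^2<\tfrac{2\pi^2}3\varrho_+^2<e^{-2\psi_-}.
$$

For every irrational $a$ and real $\phi$, there are arbitrarily large integers $k$ with $\operatorname{dist}(ka+\phi,\mathbb Z)<3/k$; see [7, Thm. 440]. Take such a large $k$ for $a=\sqrt2$. Pick $\phi_0\in\mathbb Z-k\sqrt2$ with $|\phi_0-\phi|<3/k$, and consider

$$
\phi'=\phi_0+\varrho e^{-2\pi k},\qquad\varrho\in[\varrho_-,\varrho_+].
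$$

The set of $\phi'$ with $\Delta_j(\phi')<e^{-j}$ for some $j\ge7k$ has measure at most $4e^{-7k}$ per period. Since $7>2\pi$, we can choose $\varrho$ such that $\Delta_j(\phi')\ge e^{-j}$ for all $j\ge7k$.

For $\frac12\log k\le j<7k$ with $j\ne k$, (6.8) gives

$$
\Delta_j(\phi')\ge\frac1{24k}-\varrho_+e^{-2\pi k}\ge\frac1{30k}\ge\frac{e^{-2j}}{30}.
$$

For $j_1\le j<\frac12\log k$, we have $\Delta_j(\phi')\ge e^{-j}-4/k\ge e^{-j}/2$.

By (6.6), all $G_j$ with $j\ge j_0$ and $j\ne k$ are positive on the segment $\{\phi'\}\times[\psi_-,\psi_+]\subset U$. By (6.7), $G_k(\phi',\psi_-)<0<G_k(\phi',\psi_+)$. The intermediate value theorem gives a point of this segment with $0<G_k<\varepsilon_k$. This proves the claim.

Repeated use of the claim gives indices $k_1<k_2<\cdots$ and nested closed rectangles $U_i$, each centered at a good point. They can be chosen such that, on $U_i$, $G_{k_i}<\varepsilon_{k_i}$ and $G_j>0$ for $j_0\le j\le k_i$. Any point of $\bigcap_iU_i$ has the asserted properties. □

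### 6.4. Failure of every rate

We can now prove the main result.

**Theorem 6.3.** *Let $\beta=0$, $Q=0$ and $r=0$, and consider one of the following settings:*

- *(a) $n=6$, $m=2$, with $B,W$ constant and $A,b,w$ polynomial;*
- *(b) $n=10$, $m=6$, with $A,B,W$ constant and $b,w$ polynomial;*
- *(c) $n=32$, $m=6$, with $A,B,W,b$ constant and $w=0$.*

*In each setting, all data except $q$ can be fixed such that the following holds. For every $\Omega:(0,1]\to(0,\infty)$ with $\Omega(0+)=0$, there are $q\in\mathbb R^n$ and mesh sizes $h_i\to0$ with these properties.*

1. *The optimal control $u^*$ is unique and Lipschitz continuous, $|u^*|=1$, and $\sigma^*$ vanishes only at $t=0$.*
2. *The regularization error satisfies $\|u_0^\alpha-u^*\|_1\ge\Omega(\alpha)$ for $\alpha=h_1,h_2,\dots$*
3. *In (a) and (b), every discrete solution satisfies*
$$
\|u_{h_i}^\alpha-u^*\|_1\ge\Omega(h_i)\qquad\text{for all }i\text{ and all }\alpha\in[0,1].
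$$
*In (c), for each $c_*>0$, this holds for all sufficiently large $i$ and all $\alpha\in[c_*h_i,1]$.*

*Proof.* For (a) and (b), we use (4.1) with $\iota=1$ and the choices (I) and (II), respectively. For (c), we use (II) with $\iota=0$. The polynomial $f$ has degree at most 22, and we generate it by the uncontrolled states $t,t^2,\dots,t^{22}$. These states change neither $J$ nor $\sigma^*$. Their Euler approximations do not depend on the control, so (4.11) and Lemma 4.3 remain valid.

Take $T$ from Lemma 6.2. Choose mesh sizes $H_j$ with

$$
H_j+\Omega(H_j)\le e^{-31\pi j},
$$

and set $\varepsilon_j=H_j^2$. Lemmas 6.2 and 6.1 provide a $\delta$-arc. Lemma 4.2 then provides $q$ and assertion 1.

Let $k$ be a large index with $G_k<\varepsilon_k$, and let $t_*$ be a point at which this minimum is attained. Then $t_*$ is comparable to $e^{-2\pi k}$, and $4\hat\theta(t_*)\le\varepsilon_k$ by (6.3). Since $E$ is increasing, (4.3) shows that

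$$
|\sigma^*|\le E(t_*)^{1/2}\le\varepsilon_k\qquad\text{on }[0,t_*]. \tag{6.9}
$$

Put $\tau=e^{-7\pi}t_*$ and define

$$
\chi(t)=\sin\big(\tfrac17\log(t_*/t)\big),\qquad\zeta=-t^{14}\chi^7\quad\text{on }[\tau,t_*],
$$

with $\zeta=0$ elsewhere. Then $\zeta\in C^6(\mathbb R)$, and $|\zeta^{(i)}|\le Ct^{14-i}\chi^{7-i}\le1$ on $[\tau,t_*]$ for $i\le6$. The identity $(t\frac d{dt})^2\chi^p=\big(p(p-1)\chi^{p-2}-p^2\chi^p\big)/49$ gives

$$
L\zeta=-\frac{6}{343\,P(0)}\,t^{14}\,(20\chi^3+73\chi^5).
$$

By (4.3) and (6.3), $M^\top z^*=\omega l+O(t^{10})$. Consequently, on $[\tau,t_*]$,

$$
|u^*+u_\zeta|^2-1=2\omega L\zeta+2\theta^*\zeta^{(5)}+O(t^{18}\chi^3).
$$

It remains to bound the middle term. We have $\theta^*>0$, and $\zeta^{(5)}\le0$ on an interval $[\tau,(1+c_1)\tau]$. By scaling, $c_1>0$ does not depend on $k$. On the rest of $[\tau,t_*]$ we have $t_*-t\le Ct\chi$. There, (4.3) and (6.3) give $\theta^*\le2\hat\theta(t_*)+Ct^9\chi$, and hence

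$$
2\theta^*|\zeta^{(5)}|\le\varepsilon_k+Ct^{18}\chi^3 .
$$

For large $k$, and with $c_0>0$ independent of $k$, we conclude that

$$
|u^*+u_\zeta|^2\le1-c_0t^{14}\chi^3+\varepsilon_k\le1+c_0\zeta+\varepsilon_k\qquad\text{on }[\tau,t_*].
$$

Together with (6.9), this verifies (4.9).

We have $\|\zeta\|_1\ge ce^{-30\pi k}$ and $H_k\le\tau/5$. For $h\in\{0,H_k\}$ and $\alpha+h\ge H_k$, Lemma 4.3 yields

$$
\|u_h^\alpha-u^*\|_1\ge c\,\frac{\alpha+\iota h}{\alpha+h}\,e^{-30\pi k}-CH_k .
$$

The fraction equals $1$ if $\iota=1$ or $h=0$. It is at least $c_*/(1+c_*)$ if $\alpha\ge c_*h$. In each case, the right-hand side exceeds $\Omega(H_k)$ for large $k$. Taking these mesh sizes $H_k$ as the sequence $(h_i)$ proves assertions 2 and 3. □

**Remark 6.4.** Theorem 6.3 also rules out any rate that is uniform over small positive sparsity weights. Keep the data and add the term $\beta\|u\|_1$. As $\beta\searrow0$, the solutions for $\alpha=h=0$ converge to $u^*$ by (2.1). The solution of the strongly convex discrete problem with $\alpha=h=h_i$ depends continuously on $\beta$. Thus, for each $i$, the error at $\alpha=h=h_i$ is at least $\Omega(h_i)/2$ for all sufficiently small $\beta>0$. In setting (c), this applies to all large $i$.

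## 7. Conclusions and outlook

For analytic data, finiteness of the switching set guarantees the measure condition (1.1) and an algebraic rate throughout the class with given $(\beta,n,m)$ exactly when $\beta>0$ or $\min\{n,m\}=1$. A positive sparsity weight switches the control off before the direction $-\sigma^*/|\sigma^*|$ can become singular. Without it, uniqueness, Lipschitz continuity of the control and a single zero of the switching function imply no rate, even for two controls and polynomial data.

The terminal vectors in Theorem 6.3 are specially chosen, and its lower bounds hold along a sequence. We make no claim about typical data. Two questions remain open here: whether arbitrarily slow convergence occurs with constant matrices and two controls, and whether the restriction $\alpha\gtrsim h$ can be removed in setting (c).
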